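# Self-Enforcing Collaboration between Two Competitors: A Speed Limit for Learning in Indivisible Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when two competing firms will help each other train if no contract or payment binds them. The market is the quality-differentiated duopoly of Werner, Karimireddy and Jordan. Both firms maximize revenue discounted by a factor $\delta$. The high-quality firm's model follows a known, deterministic learning curve, and its rival can grant or withhold each step but cannot subdivide it. For every such curve and every $\delta$, we determine exactly when some subgame-perfect equilibrium has the high-quality firm help its rival. The answer depends on the convergence rate of the optimizer. Under superlinear convergence that firm never helps, however patient the firms are. We also find the fastest linear rate compatible with a given efficient two-way agreement. For smooth convex losses and $\delta\ge(\sqrt5-1)/2$, gradient descent with small steps supports an equilibrium that converges to the Nash bargaining solution, provided that solution requires no model to get worse. For smaller $\delta$ there are such starting points from which no learning curve does so.

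## 1 Introduction

A firm that helps a competitor improve its model cannot take the help back. Werner, Karimireddy and Jordan [1] study this problem in a market with a high-quality firm and a low-quality firm, which we call the *leader* and the *follower*. They call a training scheme *defection-free* if neither firm's revenue ever falls. They propose such a scheme for reaching the Nash bargaining solution, assuming that the firms exchange information as instructed.

That criterion compares a firm's present revenue with its past revenue. A firm that looks ahead will instead compare following the scheme with leaving it. In this market the difference is serious. The follower gains when the leader's model improves, because a wider quality gap softens price competition. A threat to stop contributing therefore hurts the follower itself, and the leader may be able to take its gradients and give nothing back.

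We determine when the threat is credible. The follower will refuse one training step only if it would otherwise lose enough of the help it expects for *later* steps. A fast optimizer leaves too little for later. One fast step then undermines the threat at every step before it.

**Motivating Example.** Two firms sell speech-recognition models. The best attainable quality is $1$, the follower starts at $0.4$, and $\delta=0.8$. If joint training divides the leader's excess loss by $10$ in each round, there is an equilibrium in which both models improve. Now upgrade the optimizer so that it divides the excess loss by $20$. In every equilibrium, the follower's model stays at $0.4$ forever. The critical factor is exactly $13$.

**Our Contributions.** We consider two firms with fixed roles, a common discount factor and no payments. The leader's learning curve is known and its steps are indivisible. Equilibria may be mixed and may depend on the whole history.

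1. **An exact threshold (Theorem 1).** The leader helps in some equilibrium if and only if
$$\delta^2\,r\,\Gamma>1-\delta .$$
Here $r$ is a convergence factor of the learning curve, and $\Gamma$ is an explicit rational function of the follower's initial quality relative to the best attainable one. Superlinear methods have $r=0$.
2. **The optimal rate (Theorem 2).** Each efficient agreement that improves the follower's model has an explicit factor $r^*>0$. No equilibrium approaches the agreement at a linear rate faster than $r^*$. If $r^*<1$, every slower linear rate is attained by some learning curve.
3. **Nash bargaining without commitment (Theorem 3).** Suppose the loss is smooth and convex and the Nash solution improves the follower's model. Small-step gradient descent reaches that solution in a defection-free equilibrium whenever $\delta\ge(\sqrt5-1)/2$. No choice of learning curve gives a smaller constant valid for all such starting points.

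We also show that the collapse at $r=0$ holds for general revenue functions with the same monotonicity (Proposition 4). It can be avoided if the follower is able to grant fractions of a step (Proposition 5).

### 1.1 Related Work

The closest work is [1], from which we take the market, the two kinds of model update and the bargaining target. Its authors also suggest that the leader's progress should be paced, in order to keep revenues monotone. The restriction found here has a different cause, since even a single jump to the Nash solution lowers nobody's revenue.

Other studies of sharing between competitors treat it as one decision or one contract [3, 4, 5]. Dorner et al. [6] design mechanisms for honest updates, and Han et al. [7] study clients who leave once their loss is small. Zhang, Ma and Chen [8] sustain participation in a repeated federated learning game. In our game, help is irreversible and the remaining stakes shrink to zero.

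The economics of gradualism shows that irreversible concessions can be supported by ever smaller installments with no last one [9, 10, 11]. Hörner and Skrzypacz [12] study the gradual sale of information. In our setting one party *wants* to make its concession, and an optimizer fixes the sizes of its installments. Having no last installment is then not enough.

The follower resembles a durable-goods monopolist who cannot commit to wait [13]. We borrow from Ausubel and Deneckere [14] the idea of disciplining such a seller by reverting to an equilibrium in which it gives everything away. Bounding a supremum of continuation payoffs follows Shaked and Sutton [15]. To our knowledge, the link between an optimizer's convergence rate and the existence of cooperative equilibria is new.

## 2 Collaborative Learning in a Duopoly

### 2.1 Model

#### 2.1.1 Notation and assumptions

1. A model $x$ has quality $1-f(x)$, where $f$ is the average of the two firms' losses. We write $\ell$ for the follower's quality, $h$ for the leader's, and $\rho=\ell/h$.
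2. The leader's optimizer determines a *learning curve* $h_0\le h_1\le\cdots$ with limit $q^*$. Here $h_k$ is the quality of the leader's best model after $k$ joint steps. Both firms know the curve.
3. The initial qualities satisfy $0<\ell_0<h_0<q^*$.
4. Step $k$ has size $\Delta_k=h_k-h_{k-1}$, and the remaining error is $e_k=q^*-h_k$.
5. Both firms discount by $\delta\in(0,1)$ per round.

#### 2.1.2 Equilibrium quantities

Consumers have types $\theta$ uniform on $[0,1]$ and value a model of quality $q$ at $\theta q$. Price competition gives the revenues [2], [1, Lemma 2]
$$U_l(\ell,h)=\frac{\ell h(h-\ell)}{(4h-\ell)^2},\qquad U_h(\ell,h)=\frac{4h^2(h-\ell)}{(4h-\ell)^2}.$$
Their partial derivatives depend only on $\rho$:
$$\partial_1U_l=\frac{4-7\rho}{(4-\rho)^3},\qquad \partial_2U_l=a(\rho):=\frac{\rho^2(2+\rho)}{(4-\rho)^3},$$
$$\partial_1U_h=-\frac{4(2+\rho)}{(4-\rho)^3},\qquad \partial_2U_h=c(\rho):=\frac{4(4-3\rho+2\rho^2)}{(4-\rho)^3}.$$

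**Definition 1 (Exchange rates).** Let
$$\kappa(\rho)=\frac{\partial_1U_l}{|\partial_1U_h|}=\frac{4-7\rho}{4(2+\rho)},\qquad m(\rho)=\frac{a(\rho)}{c(\rho)},$$
$$\Gamma(\rho)=\frac{\kappa(\rho)}{m(\rho)}=\frac{(4-7\rho)(4-3\rho+2\rho^2)}{\rho^2(2+\rho)^2},$$
and write $\kappa^+=\max\{\kappa,0\}$.

When the follower's model improves, it gains $\kappa$ for each unit of revenue the leader loses. When the leader's model improves, the follower gains $m$ for each unit the leader gains.

**Lemma 1 (Properties of revenues).**

1. Both revenues strictly increase in $h$. The revenue $U_h$ strictly decreases in $\ell$, and $U_l$ increases in $\ell$ for $\ell\le 4h/7$.
2. On $(0,1]$, $\kappa$ is strictly decreasing and below $1/2$, while $a$ and $m$ are strictly increasing. On $(0,4/7]$, $\Gamma$ strictly decreases from $\infty$ to $0$.
3. On $(0,4/7]$, $a/\rho^2$ is increasing and at least $1/32$, both $a/\rho^3$ and $c/\rho^2$ are decreasing, and $c\le1/2$.
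4. If $h\le h'$ and $U_h(\ell,h)\le U_h(\ell',h')$, then $\ell'-\ell\le2(h'-h)$.

*Proof.* See Appendix A.1. ∎

**Definition 2 (Convergence factor).** Let $S_k=\sum_{j\ge0}\delta^j\Delta_{k+1+j}$ be the discounted progress remaining after step $k$. Set
$$r=\liminf_{k\to\infty}\frac{S_k}{S_{k-1}},$$
with $r=0$ if the curve reaches $q^*$ in finitely many steps.

The factor $r$ can depend on $\delta$, but in the standard cases it is the usual convergence rate.

**Lemma 2 (Relation to standard rates).** Suppose $e_k>0$ for all $k$. Then $r\le\liminf e_k^{1/k}\le1$. If $\liminf e_k/e_{k-1}=0$, then $r=0$. If $e_k/e_{k-1}\to\gamma<1$, then $r=\gamma$.

*Proof.* See Appendix A.1. ∎

## 3 Collaboration Schemes without Commitment

**Sharing protocol.** The state $(\ell,k)$ records the follower's quality and the number of steps the leader has taken. Play starts at $(\ell_0,0)$, and all moves are observed. Each round has three stages.

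1. The leader chooses the follower's new quality $\ell'\in[\ell,b_k]$, where $b_k=\max\{\ell_0,4h_k/7\}$. It *helps* if $\ell'>\ell$.
2. The follower either *shares*, so that $k'=k+1$, or *withholds*, so that $k'=k$.
3. Firm $i\in\{l,h\}$ earns $U_i(\ell',h_{k'})$.

The cap $b_k$ says that the follower accepts no help that would lower its revenue. The two kinds of update are those of [1, Algorithm 1]: the leader takes one optimizer step per round, while an inner loop trains the follower to a chosen level. We let the leader move first. As in [1], a firm obtains only the quality it is granted.

### 3.1 Notation and assumptions

A firm's payoff is $1-\delta$ times its expected discounted revenue. An *equilibrium* is a subgame-perfect equilibrium in behavior strategies. It *converges* to a pair of qualities if the qualities tend to that pair almost surely. Define
$$W_i(\ell,k)=(1-\delta)\sum_{j\ge0}\delta^jU_i(\ell,h_{k+1+j}),$$
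$$C_i(\ell,k)=W_i(\ell,k)-U_i(\ell,h_k)=\sum_{j\ge0}\delta^j\big[U_i(\ell,h_{k+1+j})-U_i(\ell,h_{k+j})\big].$$
Thus $C_i$ is the value to firm $i$ of the leader's remaining training. Both functions are continuous in $\ell$, and
$$C_i(\ell,k)\ge\delta\,C_i(\ell,k+1)\ge0.\tag{1}$$

### 3.2 One-sided collaboration

In *one-sided collaboration*, the follower always shares and the leader never helps.

**Lemma 3 (Guarantees).** From any state $(\ell,k)$, the following hold.

1. One-sided collaboration is an equilibrium, with payoffs $W_l(\ell,k)$ and $W_h(\ell,k)$.
2. By always sharing, the follower gets at least $W_l(\ell,k)$, whichever firm is about to move.
3. By never helping, the leader gets at least $U_h(\ell,h_k)$.
4. The payoffs $(V_l,V_h)$ of any strategy profile satisfy
$$V_l-W_l(\ell,k)\le\kappa^+(\ell/q^*)\,\big(W_h(\ell,k)-V_h\big).$$

*Proof.* See Appendix A.2. ∎

### 3.3 Limits of two-way collaboration

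Fix an equilibrium. Let $T_k$ be the set of qualities $\ell$ such that, at some history on or off the equilibrium path, the follower has quality $\ell$ and withholds step $k$ with positive probability. Put
$$\tau_K=\sup\,(T_1\cup\dots\cup T_K),\qquad \sup\emptyset=-\infty.$$
The next lemma is the main tool. Its inequality involves only step $K$ and later steps, yet it constrains all the earlier ones.

**Lemma 4 (Unraveling).** If $\tau_K$ is finite, then
$$(1-\delta)\,C_l(\tau_K,K-1)\le\delta^2\,\kappa^+(\tau_K/q^*)\,C_h(\tau_K,K).$$

*Proof.* See Appendix A.2. ∎

The left side is the follower's cost of delaying step $K$ by one round. By lifting the follower just above $\tau_K$, the leader can obtain all steps through $K$. A follower near $\tau_K$ can therefore be rewarded only out of the steps after $K$, and the right side bounds that reward.

For $r>0$, let $\bar\rho\in(0,4/7)$ be the unique solution of $\delta^2r\,\Gamma(\bar\rho)=1-\delta$. For $r=0$, let $\bar\rho=0$.

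**Proposition 1 (Ceiling on the follower's quality).** In every equilibrium, almost surely, the follower's quality never exceeds $\max\{\ell_0,\bar\rho q^*\}$. If $\ell_0>\bar\rho q^*$, every equilibrium produces the same qualities as one-sided collaboration.

*Proof.* See Appendix A.2. ∎

## 4 Self-Enforcing Collaborative Learning

We now look for equilibria in which both models improve. Call $(\ell^*,q^*)$ a *target* if
$$\ell_0<\ell^*<\tfrac47q^*\qquad\text{and}\qquad u:=U_h(\ell^*,q^*)\ge U_h(\ell_0,h_0).$$
Write $\rho^*=\ell^*/q^*$. Targets are Pareto efficient and leave neither firm below its initial revenue. The *price* of step $k$ is
$$\lambda_k=\min\{\ell\ge\ell_0:\ U_h(\ell,h_k)\le u\}.$$
Step $k$ is *priced* if $\lambda_k>\ell_0$. Prices rise from $\lambda_0=\ell_0$ to $\ell^*$ along a level curve of the leader's revenue. Level curves of this kind also underlie the update bound in [1].

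> **Algorithm 1: Posted-Price Collaborative Learning**
>
> **Input:** the revenue level $u$ of a target.
>
> In each round, at state $(\ell,k)$:
>
> 1. The leader trains the follower to quality $\max\{\ell,\lambda_{k+1}\}$.
> 2. The follower shares if and only if its quality is now at least $\lambda_{k+1}$.
> 3. If the follower ever departs from line 2, both firms switch permanently to one-sided collaboration.

### 4.1 Nash bargaining

Let $D_i(\ell,h)=U_i(\ell,h)-U_i(\ell_0,h_0)$. The Nash bargaining solution [16] maximizes $N=D_lD_h$ over $0<\ell\le h\le q^*$, subject to $D_l,D_h\ge0$.

**Lemma 5 (Location of the Nash solution).** The solution is unique and has the form $(\ell^N,q^*)$. If $\ell^N>\ell_0$, then it is a target, $\Gamma(\ell^N/q^*)>1$, and $\ell^N<q^*/2$. Conversely, if $\Gamma(\ell_0/q^*)>1$, then $\ell^N>\ell_0$ for all $h_0$ close enough to $q^*$.

*Proof.* See Appendix A.3. ∎

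If $\ell^N<\ell_0$, the solution cannot be reached because qualities never fall, as noted in [1]. If $\ell^N=\ell_0$, one-sided collaboration reaches it. The case of interest is $\ell^N>\ell_0$.

### 4.2 Theory and analysis

The following condition on a priced step $k$, with a parameter $z$, governs both directions of the analysis:
$$\lambda_k\le\tfrac47h_{k-1}\qquad\text{and}\qquad(1-\delta)\,C_l(\lambda_k,k-1)\le\delta^2\,z\,C_h(\lambda_k,k).\tag{2}$$

**Proposition 2 (Sufficient condition).** Fix a target, and suppose every priced step satisfies (2) with $z=\kappa(\rho^*)$. Then Algorithm 1 is an equilibrium, and neither firm's revenue ever falls along its path. After $T$ rounds the qualities are $(\lambda_T,h_T)$, and $0\le\ell^*-\lambda_T\le2e_T$.

**Proposition 3 (Necessary condition).** Suppose an equilibrium converges to $(\ell^*,q^*)$ with $\ell^*>\ell_0$. Then this pair is a target, and every priced step $k$ satisfies (2) with $z=\kappa(\lambda_k/q^*)$.

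*Proofs.* See Appendix A.3. ∎

The two values of $z$ differ at any fixed step, but they agree as $k\to\infty$. The threshold for two-way collaboration is exact.

**Theorem 1 (Threshold for two-way collaboration).** For every learning curve and every $\delta\in(0,1)$, the game of Section 3 has an equilibrium in which the leader helps with positive probability if and only if
$$\delta^2\,r\,\Gamma(\ell_0/q^*)>1-\delta.\tag{3}$$
When (3) holds, Algorithm 1 is such an equilibrium for every $\ell^*$ slightly above $\ell_0$. If the curve terminates or $\liminf e_k/e_{k-1}=0$, then for every $\delta$ all equilibria produce the qualities of one-sided collaboration.

*Proof.* See Appendix A.3. ∎

The obstruction does not depend only on the infinite tail of the curve. A single fast step prevents the follower from charging for any progress up to and including that step.

**Corollary 1 (One fast step).** Suppose that for some $K$,
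$$e_K<\tfrac18(1-\delta)(\ell_0/q^*)^2\,\Delta_K .$$
Then every equilibrium that converges to a pair $(\ell^*,q^*)$ has $\ell^*-\ell_0\le2e_K$.

*Proof.* See Appendix A.3. ∎

We next treat the optimizer as a design choice made before play. By *gradient descent* we mean $x_k=x_{k-1}-\alpha\nabla f(x_{k-1})$, started from the leader's initial model $x_0$. Here $f$ is convex and $L$-smooth on $\mathbb R^d$ with a minimizer $x^*$, and $q^*=1-f(x^*)$.

**Theorem 2 (Optimal rate of self-enforcing learning).** In the game of Section 3, fix $\ell_0,h_0,q^*,\delta$ and a target, and let
$$r^*=\frac{1-\delta}{\delta^2\,\Gamma(\rho^*)}.$$

1. If some equilibrium converges to the target, then $\liminf e_k^{1/k}\ge r^*$. In particular, if $r^*>1$, no learning curve admits such an equilibrium.
2. If $r^*<\gamma<1$, then Algorithm 1 is an equilibrium for some curve with $e_k/e_{k-1}=\gamma$ for all large $k$.
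3. If $r^*<1$, then Algorithm 1 is an equilibrium under gradient descent with any sufficiently small constant $\alpha>0$.

*Proof.* See Appendix A.3. ∎

Apart from the boundary case $r^*=1$, small-step gradient descent therefore reaches every target that any optimizer can reach in equilibrium.

**Theorem 3 (Self-enforcing Nash bargaining).** Consider the game of Section 3.

1. Suppose $\delta\ge(\sqrt5-1)/2$ and $\ell^N>\ell_0$. Under gradient descent with any sufficiently small $\alpha>0$, Algorithm 1 with the Nash target is a defection-free equilibrium, and
$$N(\ell^N,q^*)-N(\lambda_T,h_T)=O\!\left(\frac{q^*\,\|x_0-x^*\|^2}{\alpha T}\right).$$
If $\delta\ge3/4$, every $\alpha\le h_0/(30Lq^*)$ is small enough.
2. Suppose $\delta<(\sqrt5-1)/2$. Then there are initial qualities with $\ell^N>\ell_0$ such that, for every learning curve and every equilibrium, the leader almost surely never helps.

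*Proof.* See Appendix A.3. ∎

### 4.3 Which assumptions matter

The contrast between fast and slow optimizers does not rely on the particular revenue formulas.

**Proposition 4 (General revenues).** Let $U_l,U_h$ be any $C^1$ functions on $[\ell_0,b]\times[h_0,q^*]$ with $\partial_1U_l,\partial_2U_l,\partial_2U_h>0>\partial_1U_h$, and let $b_k=b$ for all $k$.

1. If $r=0$, every equilibrium produces the qualities of one-sided collaboration.
2. Suppose $\Delta_{k+1}\ge\gamma\Delta_k$ for some $\gamma>0$ and all $k$. Then for all $\delta$ close enough to $1$, Algorithm 1 is an equilibrium for every $\ell^*\in(\ell_0,b]$ with $U_h(\ell^*,q^*)\ge U_h(\ell_0,h_0)$.

The contrast does rely on steps being indivisible. Return to the revenues of Section 2, and extend the curve to a continuous nondecreasing function $s\mapsto h_s$ on $[0,\infty)$. In the *metered game*, the follower may advance $s$ by any amount in $[0,1]$ each round.

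**Proposition 5 (Metering removes the speed limit).** Suppose a target satisfies $\ell^*\le4h_0/7$ and $\delta\,\Gamma(\rho^*)\ge1-\delta$. Then, for every learning curve, the metered game has an equilibrium whose qualities after $T$ rounds are $(\lambda_T,h_T)$.

*Proofs.* See Appendix A.4. ∎

All of our positive results assert existence, since one-sided collaboration always remains an equilibrium. We do not treat more than two firms or uncertainty about the learning curve.

## 5 Examples

**Newton and quasi-Newton methods.** Suppose the Hessian of $f$ is positive definite at $x^*$ and Lipschitz nearby. Started close to $x^*$, Newton's method converges superlinearly, as does BFGS with a good initial Hessian estimate [17, 18]. Then $e_k^{1/k}\to0$, so $r=0$ and the leader never helps. The same holds for conjugate gradients on a finite-dimensional quadratic, which terminates.

**Linear convergence.** By Lemma 2, a guarantee $e_k=O(\gamma^k)$ gives $r\le\gamma$. Every linear convergence guarantee thus yields a ceiling on the follower's quality through Proposition 1. The example in the introduction follows from $\Gamma(2/5)=65/16$, which turns (3) into $r>1/13$.

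**Hard problems.** The loss itself can keep the leader slow. Consider the following variant of Nesterov's chain quadratic [19] on square-summable sequences $(y_1,y_2,\dots)$, with $\gamma\in(0,1)$ and a fixed $y_0\in(0,1)$:
$$f(y)=\sum_{i\ge0}(y_{i+1}-\sqrt\gamma\,y_i)^2.$$
A method that starts at $0$ and stays in the span of its gradients can use only the first $k$ coordinates after $k$ gradients. The residuals $\varepsilon_i=y_{i+1}-\sqrt\gamma\,y_i$ are then subject to the single constraint $\sum_{i=0}^k\gamma^{(k-i)/2}\varepsilon_i=-\gamma^{(k+1)/2}y_0$. By Cauchy–Schwarz, the smallest possible error is
$$e_k=\frac{(1-\gamma)\gamma^{k+1}y_0^2}{1-\gamma^{k+1}}.$$
So even this best curve has $r=\gamma$. If $\ell_0<4q^*/7$, sufficiently patient firms can sustain two-way collaboration along it.

## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Part 1 and the claims about $\kappa$, $a$ and $a/\rho^2$ can be read from the formulas.

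Write $m=(2+\rho)/\big(4(4\rho^{-2}-3\rho^{-1}+2)\big)$. The denominator decreases on $(0,1]$, so $m$ increases. The claim about $\Gamma=\kappa/m$ follows.

On $(0,4/7]$, the logarithmic derivative of $a/\rho^3$ is
$$\frac1{2+\rho}-\frac1\rho+\frac3{4-\rho}\le\frac12-\frac74+\frac78<0.$$
On the same interval, $4-3\rho+2\rho^2$ decreases and $\rho^2(4-\rho)^3$ increases, so $c/\rho^2$ decreases. Also $c\le16(7/24)^3<1/2$.

For part 4, the derivative of $U_h$ along the segment from $(\ell,h)$ to $(\ell',h')$ is
$$|\partial_1U_h|\left[\frac{4-3\rho+2\rho^2}{2+\rho}(h'-h)-(\ell'-\ell)\right].$$
The fraction is at most $2$. If $\ell'-\ell>2(h'-h)$, the derivative is negative throughout, contrary to the hypothesis. ∎

**Proof of Lemma 2.** We have $\Delta_{k+1}\le S_k\le e_k$. For a positive sequence, the lower limit of successive ratios is at most the lower limit of $k$th roots. This gives the first claim. The second follows from $S_k/S_{k-1}\le e_k/(e_{k-1}-e_k)$. If $e_k/e_{k-1}\to\gamma<1$, then $\Delta_{k+1}/\Delta_k\to\gamma$, and comparing the sums term by term gives $S_k/S_{k-1}\to\gamma$. ∎

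### A.2 Proofs for Section 3

**Proof of Lemma 3.** In the $n$th coming round, the qualities $(\tilde\ell,\tilde h)$ satisfy $\tilde\ell\ge\ell$ and $h_k\le\tilde h\le h_{k+n}$.

1. The leader can never get more than $W_h(\ell,k)$. If the leader never helps, the follower can never get more than $W_l(\ell,k)$. One-sided collaboration attains both bounds from every history.
2. If the follower always shares, then $\tilde h=h_{k+n}$. By the cap, either $\tilde\ell=\ell$ or $\ell<\tilde\ell\le4\tilde h/7$. In both cases $U_l(\tilde\ell,\tilde h)\ge U_l(\ell,h_{k+n})$.
3. If the leader never helps, it earns $U_h(\ell,\tilde h)\ge U_h(\ell,h_k)$ in each round.
4. Put $z=\kappa^+(\ell/q^*)$. The function $U_l+zU_h$ increases in its second argument. Its derivative in the first argument is $|\partial_1U_h|(\kappa(\rho)-z)$, which is nonpositive for $\rho\ge\ell/q^*$. Hence
$$(U_l+zU_h)(\tilde\ell,\tilde h)\le(U_l+zU_h)(\ell,\tilde h)\le(U_l+zU_h)(\ell,h_{k+n}).$$
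Take discounted expectations. ∎

**Proof of Lemma 4.** Write $\tau=\tau_K$ and $z=\kappa^+(\tau/q^*)$. Choose $j\in\{0,\dots,K-1\}$ with $\sup T_{j+1}=\tau$. Then $\ell_0\le\tau\le b_j$.

For $\ell\in[\ell_0,b_k]$, consider all histories at which a round begins in state $(\ell,k)$. Let $G(\ell,k)$ be the supremum, over these histories, of the follower's continuation payoff minus $W_l(\ell,k)$. The function $G$ is bounded, and it is nonnegative by Lemma 3. For $j\le k\le K$, put
$$g_k=\lim_{\epsilon\downarrow0}\ \sup\{G(\ell,k):\ \max\{\ell_0,\tau-\epsilon\}\le\ell\le\tau\}.$$

*Lower bound.* Let $\ell\in T_{j+1}$. At some history, withholding at $(\ell,j)$ is optimal, so it yields at least $W_l(\ell,j)$. Therefore
$$(1-\delta)U_l(\ell,h_j)+\delta\big(W_l(\ell,j)+G(\ell,j)\big)\ge W_l(\ell,j),$$
that is, $\delta G(\ell,j)\ge(1-\delta)C_l(\ell,j)$. Let $\ell\to\tau$ within $T_{j+1}$ and apply (1):
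$$\delta g_j\ge(1-\delta)\,\delta^{K-1-j}\,C_l(\tau,K-1).\tag{4}$$

*Upper bound.* We show by downward induction that
$$g_k\le\delta^{K-k}z\,C_h(\tau,K)\qquad(j\le k\le K).\tag{5}$$
For $k=K$, this follows from parts 3 and 4 of Lemma 3. Let $k<K$.

**Case 1: $\tau<b_k$.** From $(\ell,k)$ with $\ell\le\tau$, the leader can choose any $\ell'\in(\tau,b_k]$ and never help again. By the definition of $\tau$, the follower then shares steps $k+1,\dots,K$ without delay. Afterwards the leader earns at least $U_h(\ell',h_K)$ per round. Its equilibrium payoff is thus at least $W_h(\ell',k)-\delta^{K-k}C_h(\ell',K)$. By part 4 of Lemma 3,
$$G(\ell,k)\le\kappa^+(\ell/q^*)\Big[W_h(\ell,k)-W_h(\ell',k)+\delta^{K-k}C_h(\ell',K)\Big].$$
Letting $\ell$ and $\ell'$ tend to $\tau$ gives (5).

**Case 2: $\tau=b_k$.** From $(\ell,k)$, the leader must choose some $\ell'\in[\ell,\tau]$. Sharing then gives the follower at most $W_l(\ell',k)+\delta G(\ell',k+1)$. Withholding gives it at most $W_l(\ell',k)+\delta G(\ell',k)$. Letting $\ell\to\tau$ yields $g_k\le\delta\max\{g_k,g_{k+1}\}$. Both numbers are nonnegative, so $g_k\le\delta g_{k+1}$, and (5) follows from the induction hypothesis.

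Combine (4) with (5) at $k=j$, and divide by $\delta^{K-1-j}$. ∎

**Proof of Proposition 1.** We first show that from any history with $\ell>\bar\rho q^*$, the leader's quality follows the curve without delay.

Suppose the curve first reaches $q^*$ at step $K$. Then $C_h(\cdot,K)=0<C_l(\cdot,K-1)$, so Lemma 4 forces $\tau_K=-\infty$. No step up to $K$ is ever withheld, and later steps change nothing.

Suppose instead that the curve never reaches $q^*$. If every $T_k$ is empty, there is nothing to show. Otherwise $\tau_K$ is eventually finite and increases to a limit $\rho q^*$ with $\rho\in(0,1]$. By the mean value theorem, as $K\to\infty$,
$$C_l(\tau_K,K-1)=(a(\rho)+o(1))S_{K-1},\qquad C_h(\tau_K,K)=(c(\rho)+o(1))S_K.$$
Apply Lemma 4 along a subsequence on which $S_K/S_{K-1}\to r$. This gives
$$(1-\delta)\,a(\rho)\le\delta^2r\,\kappa^+(\rho)\,c(\rho).$$
Hence $r>0$, $\rho<4/7$ and $\rho\le\bar\rho$. So the follower never withholds at a quality above $\bar\rho q^*$.

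Now put $\bar\ell=\max\{\ell_0,\bar\rho q^*\}$, and consider a round starting at $(\ell,k)$ with $\ell\le\bar\ell$. A choice $\ell'>\bar\ell$ gives the leader at most $W_h(\ell',k)$. Choosing $\ell''\in(\bar\ell,\ell')$ and never helping again gives it $W_h(\ell'',k)$, which is strictly larger. Choices above $\bar\ell$ therefore have probability zero. Both claims follow. ∎

### A.3 Proofs for Sections 4.1 and 4.2

**Proof of Lemma 5.** The feasible set is compact, and both gains are positive at $(\ell_0,q^*)$. So a maximizer exists and has positive gains. By Lemma 1 it has $h=q^*$. Where both gains are positive,
$$\partial_1N=|\partial_1U_h|\,D_h\,\big(\kappa(\rho)-D_l/D_h\big).$$
At a maximizer, $\kappa=D_l/D_h>0$, so $\rho<4/7$. On the line $h=q^*$, the points with $\rho<4/7$ and positive gains form an interval, on which $\kappa-D_l/D_h$ strictly decreases. This proves uniqueness. It also shows that the solution is a target when $\ell^N>\ell_0$.

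Let $\ell^N>\ell_0$ and $\rho^N=\ell^N/q^*$, and suppose that $\Gamma(\rho^N)\le1$. Put $Z=U_l-\kappa(\rho^N)U_h$. The first-order condition says that $Z(\ell^N,q^*)=Z(\ell_0,h_0)$. On the other hand,
$$\partial_1Z>0\ \text{ for }\rho\le\rho^N,\qquad \partial_2Z=c(\rho)\big(m(\rho)-\kappa(\rho^N)\big)\ge0\ \text{ for }\rho\ge\rho^N.$$
Move from $(\ell_0,h_0)$ to the ray $\ell=\rho^Nh$, by raising $\ell$ if $\ell_0/h_0<\rho^N$ and by raising $h$ otherwise. This does not decrease $Z$, and it meets the ray at $h=\max\{h_0,\ell_0/\rho^N\}<q^*$. Moving along the ray to $(\ell^N,q^*)$ then strictly increases $Z$, a contradiction. Thus $\Gamma(\rho^N)>1$. Since $\Gamma(1/2)=24/25$, also $\rho^N<1/2$.

Finally, suppose $\Gamma(\ell_0/q^*)>1$. As $h_0\uparrow q^*$, the ratio $D_l/D_h$ at $(\ell_0,q^*)$ tends to $m(\ell_0/q^*)<\kappa(\ell_0/q^*)$. So $\kappa-D_l/D_h$ is eventually positive there, and its zero $\ell^N$ exceeds $\ell_0$. ∎

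**Proof of Proposition 2.** By definition,
$$U_h(\lambda_k,h_k)=\min\{U_h(\ell_0,h_k),u\}.\tag{6}$$
The function $U_h$ is homogeneous of degree one. So for a priced step,
$$U_h(\lambda_k/h_k,1)=u/h_k\ge u/q^*=U_h(\rho^*,1),$$
which gives
$$\lambda_k\le\rho^*h_k.\tag{7}$$
The leader's prescribed moves are feasible by the first part of (2). After a deviation by the follower, play is an equilibrium by Lemma 3. It remains to check histories at which the follower has not deviated. At these, the state $(\ell,k)$ satisfies $\ell\ge\lambda_k$.

*The leader.* Whatever the leader does from $(\ell,k)$, the follower's rule keeps the leader's revenue at most $u$. Its revenue in the $n$th coming round is therefore at most $\min\{U_h(\ell,h_{k+n}),u\}$. By (6), following the algorithm attains this bound in every round.

*The follower.* Revenues are bounded and discounted, so it suffices to check one-shot deviations. Suppose the follower has quality $\ell'$ and must decide on step $k$. A deviation triggers one-sided collaboration, so it yields at most $W_l(\ell',k-1)$.

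If $\ell'\ge\lambda_k$, conforming means sharing now and in every later round. By Lemma 3 this yields at least $W_l(\ell',k-1)$.

If $\ell'<\lambda_k$, then step $k$ and all later steps are priced. Conforming yields $(1-\delta)U_l(\ell',h_{k-1})+\delta V$, where
$$V=(1-\delta)\sum_{j\ge0}\delta^jU_l(\lambda_{k+j},h_{k+j}).$$
The function $U_l+\kappa(\rho^*)U_h$ is nondecreasing in $\ell$ for $\rho\le\rho^*$. By (6) and (7),
$$U_l(\lambda_{k+j},h_{k+j})-U_l(\lambda_k,h_{k+j})\ge\kappa(\rho^*)\big(U_h(\lambda_k,h_{k+j})-u\big).\tag{8}$$
Taking the discounted average over $j$,
$$V-W_l(\lambda_k,k-1)\ge\kappa(\rho^*)\big(W_h(\lambda_k,k-1)-u\big)=\delta\,\kappa(\rho^*)\,C_h(\lambda_k,k).$$
Also $W_l(\ell',k-1)\le W_l(\lambda_k,k-1)$. Hence the advantage of conforming is
$$\delta\big(V-W_l(\ell',k-1)\big)-(1-\delta)C_l(\ell',k-1)\ \ge\ \delta^2\kappa(\rho^*)C_h(\lambda_k,k)-(1-\delta)C_l(\ell',k-1).\tag{9}$$
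Since $a$ is increasing, $C_l(\ell',k-1)\le C_l(\lambda_k,k-1)$. So the right side is nonnegative by (2).

*The path.* The qualities after $T$ rounds are $(\lambda_T,h_T)$. The leader's revenue is nondecreasing by (6). The follower's is nondecreasing by (7) and part 1 of Lemma 1. Part 4 of Lemma 1 gives $\ell^*-\lambda_T\le2e_T$. ∎

**Proof of Proposition 3.** By Proposition 1, $r>0$ and $\ell^*<4q^*/7$. In particular the curve does not terminate, so every step is almost surely taken.

Let $R_t$ be the leader's revenue in round $t$. Let $V_t$ be its continuation payoff given the history $\mathcal F_t$ at the start of that round. Lemma 3 gives $V_{t+1}\ge R_t$, so
$$V_t=\mathbb E[(1-\delta)R_t+\delta V_{t+1}\mid\mathcal F_t]\le\mathbb E[V_{t+1}\mid\mathcal F_t].$$
Revenues are bounded and $R_t\to u$ almost surely, so $\mathbb E[V_s\mid\mathcal F_t]\to u$ as $s\to\infty$. Hence, almost surely,
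$$R_t\le V_{t+1}\le u\quad\text{for all }t.\tag{10}$$
Likewise $U_h(\ell_0,h_0)\le V_1\le u$, so the limit is a target.

Fix a priced step $K$. By (10), the follower's quality is at least $\lambda_K$ when that step is taken. Thus $\ell_0<\lambda_K\le b_{K-1}$, which gives $b_{K-1}=4h_{K-1}/7$ and the first part of (2).

We claim that $\tau_K\ge\lambda_K$. If not, choose $\hat\ell$ strictly between $\max\{\tau_K,\ell_0\}$ and $\lambda_K$. Almost surely there is a round, starting at some $(\ell,k)$ with $\ell\le\hat\ell$ and $k<K$, in which the leader chooses $\ell'>\hat\ell$. By (10), its revenue in the $n$th round from then on is almost surely at most
$$\min\{U_h(\ell',h_{k+n}),u\}.$$
If it chose $\hat\ell$ instead and never helped again, the follower would share through step $K$ without delay. The leader's revenue in the same round would then be at least
$$U_h(\hat\ell,h_{\min\{k+n,K\}}).$$
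This is strictly larger for every $n$, because $\hat\ell<\ell'$ and $U_h(\hat\ell,h_K)>u$. So the leader takes a strictly suboptimal action with positive probability, a contradiction.

For $\ell\le4h_{K-1}/7$, Lemma 1 shows that $C_l(\ell,K-1)/\ell^2$ is nondecreasing in $\ell$, while $\kappa(\ell/q^*)C_h(\ell,K)/\ell^2$ is nonincreasing. The inequality of Lemma 4 holds at $\tau_K\in[\lambda_K,4h_{K-1}/7]$. It therefore holds at $\lambda_K$ as well. ∎

**Proof of Theorem 1.** Put $\rho_0=\ell_0/q^*$. Condition (3) is equivalent to $\rho_0<\bar\rho$. If it fails, Proposition 1 shows that the leader almost surely never helps. The last assertion of the theorem follows from Lemma 2 and Proposition 1.

Suppose (3) holds. Then the curve does not terminate and $\rho_0<4/7$. Let $\ell^*\downarrow\ell_0$. Then $u\uparrow U_h(\ell_0,q^*)$, which exceeds $U_h(\ell_0,h_k)$ for each fixed $k$. So $(\ell^*,q^*)$ is eventually a target, and the index of its first priced step tends to infinity.

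Consequently, the ratios $\lambda_k/h$ with $k$ priced and $h\in[h_{k-1},q^*]$ tend to $\rho_0$ uniformly. This gives the first part of (2). It also gives, uniformly over priced $k$,
$$C_l(\lambda_k,k-1)=(a(\rho_0)+o(1))S_{k-1},\qquad C_h(\lambda_k,k)\ge(r\,c(\rho_0)-o(1))S_{k-1}.$$
Since $\kappa(\rho^*)\to\kappa(\rho_0)$ and (3) is strict, the second part of (2) holds with $z=\kappa(\rho^*)$ for $\ell^*$ close enough to $\ell_0$. Apply Proposition 2. ∎

**Proof of Corollary 1.** We may assume $\ell^*>\ell_0$. If step $K$ were priced, Proposition 3 and Lemma 1 would give
$$(1-\delta)\frac{(\ell_0/q^*)^2}{32}\Delta_K\le(1-\delta)C_l(\lambda_K,K-1)\le\tfrac12C_h(\lambda_K,K)\le\tfrac14e_K,$$
contrary to the hypothesis. Hence $U_h(\ell_0,h_K)\le U_h(\ell^*,q^*)$, and part 4 of Lemma 1 applies. ∎

The remaining two theorems use a simple test for (2).

**Lemma 6 (Slow curves).** Fix a target. Suppose that $\Delta_{k+1}\ge\gamma\Delta_k$ and $h_k\le\beta h_{k-1}$ for all $k\ge1$, where
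$$\beta\rho^*\le4/7\qquad\text{and}\qquad\gamma\beta^{-6}\ge r^*.$$
Then the hypothesis of Proposition 2 holds.

*Proof.* Let $k$ be priced and $\lambda=\lambda_k$. By (7), $\lambda\le\beta\rho^*h_{k-1}\le4h_{k-1}/7$. For $i\ge k$, put $A_i=U_l(\lambda,h_i)-U_l(\lambda,h_{i-1})$. Since $a$ increases and $a/\rho^3$ decreases,
$$A_{i+1}\ge a(\lambda/h_{i+1})\Delta_{i+1}\ge\gamma\beta^{-6}a(\lambda/h_{i-1})\Delta_i\ge r^*A_i.$$
Summing gives $C_l(\lambda,k)\ge r^*C_l(\lambda,k-1)$. For $h\ge h_k$ we have $\lambda/h\le\rho^*$, so $C_l(\lambda,k)\le m(\rho^*)C_h(\lambda,k)$. Therefore
$$\delta^2\kappa(\rho^*)C_h(\lambda,k)\ge\delta^2\Gamma(\rho^*)\,r^*\,C_l(\lambda,k-1)=(1-\delta)C_l(\lambda,k-1).\qquad∎$$

**Proof of Theorem 2.**

1. Proposition 1 gives $\rho^*\le\bar\rho$, that is, $r\ge r^*$. Apply Lemma 2.

2. Take $n$ equal steps, followed by steps that shrink by the factor $\gamma$ each round. Scale them to sum to $q^*-h_0$. Every step is then at most $(q^*-h_0)/n$, so $\beta$ can be taken arbitrarily close to $1$. Lemma 6 applies for large $n$.

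3. Put $s=\alpha Lq^*/h_0\ge\alpha L$, and assume $s<1/15$. Write $v_k=\nabla f(x_k)$. Smoothness and convexity give
$$\alpha(1-\alpha L/2)\|v_{k-1}\|^2\le\Delta_k\le\alpha\|v_{k-1}\|^2,\qquad\|v_k\|\ge(1-\alpha L)\|v_{k-1}\|.$$
Hence $\Delta_{k+1}\ge(1-s)^3\Delta_k$. Also $\|v_{k-1}\|^2\le2Le_{k-1}\le2Lq^*$, so $\Delta_k\le2sh_0$. We may thus take $\gamma=(1-s)^3$ and $\beta=1+2s$, for which
$$\gamma\beta^{-6}\ge(1-s)^3(1-2s)^6\ge1-15s.$$
The curve tends to $q^*$ by the standard bound $e_T\le\|x_0-x^*\|^2/(2\alpha T)$, valid for $\alpha\le1/L$. So Lemma 6 applies whenever
$$(1+2s)\rho^*\le4/7\qquad\text{and}\qquad1-15s\ge r^*.\tag{11}$$
Both inequalities hold for small $\alpha$. ∎

**Proof of Theorem 3.** The condition $\delta\ge(\sqrt5-1)/2$ is equivalent to $(1-\delta)/\delta^2\le1$.

1. By Lemma 5, the Nash target has $r^*<(1-\delta)/\delta^2\le1$ and $\rho^*<1/2$. So (11) holds for small $\alpha$, and Proposition 2 applies. If $\delta\ge3/4$, then $r^*<4/9$, and (11) holds for every $s\le1/30$. The partial derivatives of the revenues are bounded by an absolute constant, and the gains are $O(q^*)$. So $N$ is $O(q^*)$-Lipschitz, and the rate follows from $\ell^N-\lambda_T\le2e_T$ and the bound on $e_T$.

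2. Choose $\ell_0$ with $1<\Gamma(\ell_0/q^*)<(1-\delta)/\delta^2$. By Lemma 5, $\ell^N>\ell_0$ for $h_0$ close enough to $q^*$. Every learning curve has $r\le1$, so (3) fails. ∎

### A.4 Proofs for Section 4.3

**Proof of Proposition 4.** By compactness, there is an $M\ge1$ such that $\partial_1U_l/|\partial_1U_h|$, $\partial_2U_l$ and $\partial_2U_h$ all lie in $[1/M,M]$. Thus $S_k/M\le C_i(\ell,k)\le MS_k$.

1. The proof of Lemma 3 holds with $M$ in place of $\kappa^+$. The proof of Lemma 4 uses only Lemma 3, inequality (1) and continuity. So whenever $\tau_K$ is finite,
$$(1-\delta)S_{K-1}\le\delta^2M^3S_K.$$
If the curve terminates, this fails at its last nonzero step. Otherwise, since $r=0$, it fails for arbitrarily large $K$. In either case the follower never delays the leader's progress. Helping then strictly lowers the leader's payoff.

2. Repeat the proof of Proposition 2. The leader's part is unchanged, and (8) holds with $1/M$ in place of $\kappa(\rho^*)$. Since $S_k\ge\gamma S_{k-1}$, the right side of (9) is at least
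$$\big(\delta^2\gamma M^{-2}-(1-\delta)M\big)S_{k-1}.$$
This is nonnegative for $\delta$ close to $1$. ∎

**Proof of Proposition 5.** Define $\lambda_s$, $W_i(\ell,s)$ and $C_i(\ell,s)$ for real $s$ by the same formulas as before. At state $(\ell,s)$, the leader chooses $\max\{\ell,\lambda_{s+1}\}$, which is feasible because $\ell^*\le4h_0/7$. Given its new quality $\ell'$, the follower advances to the largest $s'\in[s,s+1]$ with $U_h(\ell',h_{s'})\le u$. Any deviation by the follower triggers one-sided collaboration at full speed, which is an equilibrium as in Lemma 3.

The leader's incentives are as in Proposition 2. A deviating follower gets at most $W_l(\ell',s)$. If $s'=s+1$, conforming means advancing at full speed forever, which yields at least that amount.

If $s'<s+1$, continuity gives $U_h(\ell',h_{s'})=u$. Hence $\ell'=\lambda_{s'}\le\rho^*h_{s'}$, and so $C_l(\ell',s')\le m(\rho^*)C_h(\ell',s')$. From the next round on, play proceeds at full speed from $s'$. The argument for (8) bounds the follower's continuation payoff below by $W_l(\ell',s')+\kappa(\rho^*)C_h(\ell',s')$. Conforming therefore yields at least
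$$W_l(\ell',s')+\big[\delta\kappa(\rho^*)-(1-\delta)m(\rho^*)\big]C_h(\ell',s')\ \ge\ W_l(\ell',s')\ \ge\ W_l(\ell',s).$$
No one-shot deviation is profitable. On the equilibrium path, the follower grants a full step in every round. ∎
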